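\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\wh}{\widehat}
\newcommand{\bw}{\overline{w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oV}{\mathsf{V}}
\newcommand{\oA}{\mathsf{A}}
\newcommand{\oW}{\mathsf{W}}

\title{Broadcasting on an unseen random recursive tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each vertex of a uniform random recursive tree on $n+1$ vertices carries a word of $k$ bits. The word of the root is uniform, and every other word is a copy of the parent's word with each bit flipped independently with probability $q$. One sees the words in random order, but not the tree. How long must the words be for a bit of the root to be recoverable? For fixed $q\in(1/4,3/4)$ with $q\ne1/2$, we prove an all-or-nothing transition at $k=(\log n)/I(q)$, where $I(q)$ is the capacity of the binary symmetric channel. Below $1-\eps$ times this length, no estimator is asymptotically better than a coin toss, and the word of the root is asymptotically independent of the multiset of all other words. Above $1+\eps$ times this length, one does asymptotically as well as the best estimator that sees the unlabeled tree. The second statement holds for every fixed $q\in(0,1)\setminus\{1/2\}$. In the same ranges of $q$, the same threshold governs the problem of locating the root.
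\end{abstract}

\noindent\emph{Keywords:} broadcasting problem, uniform attachment, root finding, channel capacity.

\tableofcontents

\section{Introduction}

\subsection{The broadcasting problem without the tree}

Let $T_n$ be a uniform random recursive tree on $\{0,1,\ldots,n\}$. Thus the parents $p_1,\ldots,p_n$ are independent, and $p_v$ is uniform on $\{0,\ldots,v-1\}$. Every vertex $v$ carries a \emph{word} $X_v\in\{-1,1\}^k$. The word $X_0$ is uniform. For $v\ge1$, the word $X_v$ is a \emph{noisy copy} of $X_{p_v}$, meaning that each coordinate is flipped with probability $q$, independently of everything else. We write $B_v$ for the first coordinate of $X_v$. The goal is to estimate the root bit $B_0$.

Addario-Berry, Devroye, Lugosi, and Velona \cite{ADLV} introduced this problem with $k=1$, for an observer who sees the unlabeled tree and the bit at each vertex. Let $R^*(n,q)$ be the smallest probability of error of such an observer. They prove that $\limsup_n R^*(n,q)$ is at most $q$, and is less than $1/2$ for every $q<1$. They also analyze the majority vote, which makes no use of the tree. It beats a coin toss when $q<1/4$, and fails to do so when $1/4\le q\le1/2$. Beyond $q=1/4$, all of their successful rules depend on the shape of the tree.

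In a population that grows by copying, however, one often sees the copies without knowing which was made from which. On the other hand, each copy usually consists of many bits. This suggests the question studied here: \emph{how many bits per vertex does it take to make up for not seeing the tree?}

Formally, the observation is the \emph{list} obtained by arranging $X_0,\ldots,X_n$ in a uniformly random order. We define
\[
R(n,k,q)=\inf\PP\{\wh b\ne B_0\},
\]
where the infimum is over all estimators $\wh b$ based on the list. Throughout, $q$ is fixed and known, $k\ge1$ may depend on $n$, logarithms are natural, and $\theta=1-2q$. When describing an estimator we identify each vertex with its position in the list.

We first compare the two observers. For an edge $uv$ of $T_n$, let $s(u,v)$ be the fraction of the vertices that lie on the side of $v$.

\begin{proposition}\label{prop}
Suppose that the unoriented edges are revealed along with the list. Then the posterior distribution $\pi$ of the root depends only on the edges, and for every edge $uv$,
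\begin{equation}\label{eq:ratio}
\frac{\pi(v)}{\pi(u)}=\frac{s(u,v)}{1-s(u,v)}.
\end{equation}
If $\wh\pi$ is a probability vector computed from the list and independent randomness, then
\[
0\le R(n,k,q)-R^*(n,q)\le\E\|\wh\pi-\pi\|_1.
\]
\end{proposition}

\begin{proof}
Given the edges, the order of arrival is uniform among the orders in which every vertex but the first is adjacent to an earlier one. By the hook length formula, the number of such orders starting at $v$ is $(n+1)!$ divided by the product of all subtree sizes in the tree rooted at $v$ (see \cite{SZ,BDL,CX}). This gives \eqref{eq:ratio}. Since the channel is symmetric, the law of the words given the edges does not depend on which vertex is the root. So the words do not change $\pi$.

Put $b=\sum_v\pi(v)B_v$. With the edges revealed, the sign of $b$ is an optimal estimator, and its error is $R^*(n,q)$ for every $k$. The sign of $\sum_v\wh\pi(v)B_v$ has conditional excess error $|b|$ when the two signs differ, and in that case $|b|\le\|\wh\pi-\pi\|_1$.
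\end{proof}

\subsection{Main results}

The answer is expressed in terms of the capacity of the binary symmetric channel,
\[
I(q)=\log2+q\log q+(1-q)\log(1-q).
\]

\begin{tcolorbox}
\begin{theorem}\label{thm:main}
Fix $q\in(1/4,3/4)\setminus\{1/2\}$ and $\eps\in(0,1)$, and let $n\to\infty$.
\begin{enumerate}
\item If $kI(q)\le(1-\eps)\log n$, then $R(n,k,q)\to1/2$.
\item If $kI(q)\ge(1+\eps)\log n$, then $R(n,k,q)-R^*(n,q)\to0$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

The additional bits are therefore worthless below the threshold and worth the whole tree above it. For $q=1/3$, for example, the limiting error falls from $1/2$ to at most $1/3$ as $k$ crosses about $12.2\log_2n$.

Each half of Theorem~\ref{thm:main} comes from a stronger statement. With long words one recovers the entire posterior distribution of the root.

\begin{tcolorbox}
\begin{theorem}\label{thm:long}
Fix $q\in(0,1)\setminus\{1/2\}$ and $\eps\in(0,1)$, and suppose that $kI(q)\ge(1+\eps)\log n$. There is a randomized polynomial-time estimator $\wh\pi$, based on the list, such that $\E\|\wh\pi-\pi\|_1\to0$.

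Moreover, for every $\alpha>0$ one can select a set of positions, of size bounded in terms of $\alpha$ only, that contains the root with probability at least $1-\alpha$ for all large $n$.
\end{theorem}
\end{tcolorbox}

With short words the root leaves no trace. Let $M_n$ be the multiset $\{X_1,\ldots,X_n\}$, which omits the root, and let $\mathcal L_x$ be its law given $X_0=x$.

\begin{tcolorbox}
\begin{theorem}\label{thm:short}
Fix $q\in(1/4,3/4)\setminus\{1/2\}$ and $\eps\in(0,1)$, and suppose that $kI(q)\le(1-\eps)\log n$. There is $c=c(q,\eps)>0$ such that, for all large $n$,
\[
\max_{x,x'}d_{\mathrm{TV}}(\mathcal L_x,\mathcal L_{x'})\le n^{-c}
\qquad\text{and}\qquad
R(n,k,q)\ge\frac12-n^{-c}.
\]
Moreover, for fixed $\beta>0$, any set of at most $n^{1-\beta}$ positions selected on the basis of the list contains the root with probability tending to zero.
\end{theorem}
\end{tcolorbox}

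The location of the threshold has a simple explanation. Among $n$ independent uniform words, roughly $ne^{-kI(q)}$ look like noisy copies of a given word, so the threshold is the point at which true neighbors stop being recognizable. This alone does not hide the root bit. For $q<1/4$ the majority vote succeeds whatever the value of $k$, and so the endpoint $1/4$ in Theorems~\ref{thm:main} and \ref{thm:short} cannot be lowered. The main work is to show that, when $|\theta|<1/2$, no other function of the list succeeds either. We do not settle the case of short words when $q=1/4$ or $q\ge3/4$, and we do not determine the width of the critical window.

Theorem~\ref{thm:long} is proved in Section~\ref{sec:long} and Theorem~\ref{thm:short} in Section~\ref{sec:short}. Together with Proposition~\ref{prop} they imply Theorem~\ref{thm:main}.

\subsection{Related work}

For broadcasting on a known rooted tree we refer to Evans, Kenyon, Peres, and Schulman \cite{EKPS}, and to Mossel and Peres \cite{MP}, who also treat reconstruction from the counts of the symbols of a fixed alphabet. On random recursive trees, the analysis of the majority vote in \cite{ADLV} has been extended by Althaus, Hartung, and Steiner \cite{AHS} and sharpened by Kardas, Shneer, and Wachtel \cite{KSW}. Desmarais, Holmgren, and Wagner \cite{DHW} obtain limit laws for the induced coloring. These papers have one bit per vertex. Our list is the state of a P\'olya urn with $2^k$ colors. Near the threshold it has far more colors than balls, and limit theorems for a fixed number of colors do not apply.

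In phylogenetics one observes sequences at the leaves of an unknown binary tree. Mossel \cite{Mos} and Daskalakis, Mossel, and Roch \cite{DMR} show, under conditions on the mutation probabilities, that sequences of logarithmic length suffice to recover the tree. Mossel and Steel \cite{MS} analyze the majority vote on Yule trees. The comparison of a mutual information with $\log n$ is familiar from database alignment; see Cullina, Mittal, and Kiyavash \cite{CMK} and Dai, Cullina, and Kiyavash \cite{DCK}. The pairwise test in Section~\ref{sec:graph} is of the kind used there. In alignment the hidden structure is a matching, and the matched pairs are independent. Trees planted among independent edges are studied by Massouli\'e, Stephan, and Towsley \cite{MST}.

Root finding in an observed tree is treated by Shah and Zaman \cite{SZ}, Bubeck, Devroye, and Lugosi \cite{BDL}, and Crane and Xu \cite{CX}. Devroye, Lugosi, and Maitra \cite{DLM} find the root after independent random edges have been added, by filtering vertices according to degree. We also rely on degrees, in a local search in the spirit of Borgs, Brautbar, Chayes, Khanna, and Lucier \cite{BBCKL}. Our graph has missing edges as well as false ones, and the false ones depend on the tree.

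The proof of Theorem~\ref{thm:short} draws on two classical ideas: the high-temperature expansion of statistical mechanics, and the soft covering principle of Wyner \cite{Wyn} and Han and Verd\'u \cite{HV}. The norm in Section~\ref{sec:nu} is a version, for signed measures, of Sibson's information radius \cite{Sib}.

\section{Long words -- proof of Theorem \ref{thm:long}}\label{sec:long}

We build a graph that agrees with $T_n$ at most vertices. We then walk from a few random vertices to the root, visiting so few vertices that no error is met. By discarding coordinates we may assume that $k=\lceil(1+\eps)(\log n)/I(q)\rceil$. ``With high probability'' means with probability tending to one.

\subsection{A noisy copy of the tree}\label{sec:graph}

Let $G$ be the graph that joins two vertices $u,v$ when $|\langle X_u,X_v\rangle/k-\theta|\le b$. We fix $b>0$ so small that $2b\le|\theta|-\theta^2$ and that two independent uniform words are joined with probability at most $n^{-1-\eps/2}$. The latter is possible by Chernoff's bound, because the large deviation rate of an average of fair signs at $\theta$ is $I(q)$.

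Call a vertex \emph{faulty} if its neighborhoods in $G$ and in $T_n$ differ. The maximum degree of $T_n$ divided by $\log_2n$ tends to one in probability (Devroye and Lu \cite{DL}), so it is at most $3\log n$ with high probability.

\begin{lemma}\label{lem:faulty}
There is $c>0$ such that the following holds for large $n$. Given any value of $T_n$ with maximum degree at most $3\log n$, each vertex is faulty with probability at most $n^{-c}$.
\end{lemma}

\begin{proof}
If $u$ and $v$ are at distance $j$, then $\langle X_u,X_v\rangle$ is a sum of $k$ independent signs with mean $\theta^j$. For $j\ge2$ we have $|\theta^j-\theta|\ge2b$. By Hoeffding's inequality, each pair is misclassified with probability at most $2e^{-kb^2/2}$.

The density of $(X_u,X_v)$ with respect to a pair of independent uniform words is at most $(1+|\theta|^j)^k$. This is at most $n^{\eps/4}$ when $j\ge j_0$, for a suitable constant $j_0$. Hence a given vertex is faulty with probability at most
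\[
(3\log n)^{j_0}\cdot2e^{-kb^2/2}+n\cdot n^{\eps/4}\cdot n^{-1-\eps/2}.\qedhere
\]
\end{proof}

\subsection{Climbing to the root}

Let $\gamma\in(0,1)$ and $g=\lceil\gamma\log n\rceil$. In any graph, the \emph{climb} from a vertex $y$ is the following breadth-first search, which meets $y$ at step $0$. A vertex first met at step $i$ is accepted if its degree is at least $i-2g$, and the search continues from accepted vertices only. Let $\Gamma(y)$ be the tree of accepted vertices when the climb is run in $T_n$.

\begin{lemma}\label{lem:climb}
For every $c>0$ there is $\gamma\in(0,1)$ such that, if $y$ is a uniformly random vertex, then with high probability $\Gamma(y)$ contains $0$ and has at most $n^{c/2}$ vertices.
\end{lemma}

\begin{proof}
Let $a(v)=\sum_{j=v+1}^n1/j$ be the expected number of children of $v$, so that $a(v)\le a(0)\le1+\log n$. Let $P=(y_0,y_1,\ldots)$ be the path from $y_0=y$ to the root. The events $\{v\in P\}$ are independent and have probabilities $1/(v+1)$ (see Devroye \cite{Dev}). The number of vertices of $P$ with label greater than $v$ thus has mean in $[a(v)-1,a(v)]$ and variance at most $a(0)$. By Kolmogorov's maximal inequality, with high probability
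\begin{equation}\label{eq:age}
|a(y_i)-i|\le g\quad\text{for all }i.
\end{equation}
In particular, $|P|=O(\log n)$.

Given $P$, the parents of the vertices outside $P$ are still independent and uniform. On the event \eqref{eq:age}, the number of children of $y_i$ outside $P$ is a sum of independent Bernoulli variables with mean $a(y_i)-O(\log\log n)$. It is smaller than $a(y_i)-g$ with probability $n^{-\Omega(1)}$, by Chernoff's bound. So with high probability every $y_i$ has degree at least $i-2g$, and $0\in\Gamma(y)$.

Call $v$ \emph{heavy} if it has at least $a(v)+g$ children. We claim that, for a large constant $r$, with high probability no descending path consists of $r$ heavy vertices. The expected number of descending paths $v_1<\cdots<v_r$ is at most $(n+1)a(0)^{r-1}$. Given that a particular one is present, its vertices have, in total, $r-1$ children plus a sum of independent Bernoulli variables with mean at most $\sum_ja(v_j)$. By Bernstein's inequality they are all heavy with probability at most
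\[
\exp\left(-\frac{r(g-1)^2}{2a(0)+g}\right).
\]
This is at most $n^{-2}$ if $r$ is large enough in terms of $\gamma$, which proves the claim.

Suppose that $z\in\Gamma(y)$ is reached by leaving $P$ at $y_i$ and descending $j$ steps. By \eqref{eq:age}, $a(z)\le a(y_i)\le i+g$. As $z$ is accepted, it has at least $i+j-2g-1\ge a(z)+j-3g-1$ children. Thus $z$ is heavy if $j>4g$. By the claim, with high probability all of $\Gamma(y)$ lies within distance $4g+r\le5g$ of $P$. Given $P$, the expected number of vertices within this distance is at most
\[
|P|\sum_{j\le5g}\frac{a(0)^j}{j!}\le|P|\,\gamma^{-5g}e^{\gamma a(0)}=|P|\,n^{\gamma+5\gamma\log(1/\gamma)+o(1)}.
\]
Choose $\gamma$ with $\gamma+5\gamma\log(1/\gamma)<c/2$ and apply Markov's inequality.
\end{proof}

Take $c$ from Lemma~\ref{lem:faulty} and $\gamma$ from Lemma~\ref{lem:climb}. The tree $\Gamma(y)$ is determined by $T_n$ and $y$. With high probability, it and its neighbors comprise $O(n^{c/2}\log n)$ vertices, none of which is faulty. On this event the climb from $y$ in $G$ is identical to the climb in $T_n$, and it returns $\Gamma(y)$.

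\subsection{Estimating the posterior distribution}

Fix $\alpha\in(0,1/8)$ and run the climb in $G$ from $m=\lceil\alpha^{-11}\rceil$ independent uniform starting points. With high probability the union of the resulting trees is a subtree of $T_n$ that contains all the starting points. We work on this event.

For an edge $uv$ of $T_n$, let $\wh s(u,v)$ be the fraction of the starting points on the side of $v$. Let $\wh C$ consist of the edges with $\alpha\le\wh s(u,v)\le1-\alpha$. Any edge lying between two such edges has the same property, so $\wh C$ is a tree or is empty. Each of its edges separates two starting points. Hence $\wh C$, and the values of $\wh s$ on it, can be read off from the climbs. Let $\wh\pi$ be the probability vector supported on the vertices of $\wh C$ with
\[
\frac{\wh\pi(v)}{\wh\pi(u)}=\frac{\wh s(u,v)}{1-\wh s(u,v)}\quad\text{for all edges $uv$ of $\wh C$}.
\]
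If $\wh C$ is empty or the climbs do not form a tree, $\wh\pi$ is arbitrary.

We need three estimates. First, the descendants of a vertex form an interval in depth-first order. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Mas}, the empirical distribution function of $m$ independent points is uniformly within $t$ of the true one with probability at least $1-2e^{-2mt^2}$. So with probability $1-O(\alpha)$ we have $|\wh s-s|\le\alpha^5$ on all edges.

Second, $s(p_v,v)$ is a P\'olya urn martingale in $n$ with a $\mathrm{Beta}(1,v)$ limit. Therefore
\[
\sum_{v=1}^n\E\,s(p_v,v)^2\le\sum_{v\ge1}\frac2{(v+1)(v+2)}=1.
\]
With probability at least $1-4\alpha$, at most $\alpha^{-3}$ edges satisfy $s(p_v,v)\ge\alpha/2$. Together with the first estimate, this shows that $\wh C$ has at most $\alpha^{-3}$ edges.

Third, let $C$ be the set of endpoints of the edges with $2\alpha\le s\le1-2\alpha$. It is determined by the unrooted tree. Since $(n+1)s(0,1)$ is uniform on $\{1,\ldots,n\}$,
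\[
\E[1-\pi(C)]=\PP\{0\notin C\}\le4\alpha+o(1).
\]

On the first two events, every vertex of $C$ belongs to $\wh C$. The derivative of $\log(t/(1-t))$ is at most $4/\alpha$ on $[\alpha/2,1-\alpha/2]$. By \eqref{eq:ratio}, $\log(\wh\pi/\pi)$ changes by at most $4\alpha^4$ along each edge of $\wh C$, and so by at most $4\alpha$ over all of $\wh C$. It follows that
\[
\|\wh\pi-\pi\|_1\le e^{4\alpha}-1+2(1-\pi(C)).
\]
Hence $\limsup_n\E\|\wh\pi-\pi\|_1=O(\alpha)$, and letting $\alpha$ tend to zero slowly proves the first assertion of Theorem~\ref{thm:long}. For the second, note that with probability $1-O(\alpha)-o(1)$ the tree $\wh C$ has at most $\alpha^{-3}+1$ vertices and contains the root. \qed

\section{Short words -- proof of Theorem \ref{thm:short}}\label{sec:short}

We write $\mathcal L_x$ as a signed sum over subtrees $F$ containing the root. In each term, the part of the tree outside $F$ supplies a large independent sample of words, which we call decoys. The decoys mask the words on $F$, and each leaf of $F$ yields a factor that is a small negative power of $n$. By expanding in depth-first order we can stop after a bounded number of leaves. Then only small subtrees $F$ matter, and every vertex of $F$ can be given decoys of its own.

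All estimates hold for large $n$, uniformly over $1\le k\le(1-\eps)(\log n)/I(q)$. Note that $0<|\theta|<1/2$ and $k=O(\log n)$.

\subsection{Notation and constants}

Integrals over words are with respect to the uniform probability measure. The density of a word $y$ obtained from $x$ by $j$ successive noisy copies is
\[
w_j(x,y)=\prod_{i=1}^k(1+\theta^jx_iy_i).
\]
Put $\bw_j=w_j-1$, $w=w_1$, and $\bw=\bw_1$. By the Markov property, and by subadditivity of total variation over coordinates,
\begin{equation}\label{eq:kernel}
\int\bw_i(x,y)\bw_j(y,z)\,dy=\bw_{i+j}(x,z),
\qquad
\int|\bw_j(x,y)|\,dy\le\min(2,k|\theta|^j).
\end{equation}
We have $\int w(x,y)^\rho\,dy=\phi(\rho)^k$, where $\phi(\rho)=\frac12((1+\theta)^\rho+(1-\theta)^\rho)$. Since $\phi(1)=1$ and $\phi'(1)=I(q)$, we may fix $\rho\in(1,2]$ such that
\begin{equation}\label{eq:renyi}
\int w(x,y)^\rho\,dy\le n^{(\rho-1)(1-\eps/2)}.
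\end{equation}
This is the only way in which the exact value of the threshold enters.

Fix $\lambda\in(|\theta|,1/2)$, and any $\gamma\in(0,\eps/8)$ with $\lambda+3\gamma\le1/2$. Since $k=O(\log n)$, there is a constant integer $d\ge1$ such that
\begin{equation}\label{eq:flat}
n^{-\gamma}\le w_j(x,y)\le n^\gamma\quad\text{for all $j\ge d$ and all $x,y$}.
\end{equation}
Define the constants
\[
\kappa=\Big(1-\frac1\rho\Big)\frac\eps8,\quad
J=\Big\lceil\frac1\kappa\Big\rceil,\quad
L=J(Jd+1),\quad
s_0=J(L+1),\quad
\delta=\frac\gamma J,\quad
\ell_0=\Big\lceil\frac3\delta\Big\rceil,
\]
and let $N=\lceil n^{1-2\gamma}\rceil$.

We work with finitely supported signed measures on the set of finite multisets of words. The product $\mu\nu$ of two such measures is their convolution under multiset union. For probability measures it is the law of the union of two independent multisets. The total variation norm $|\mu|$, that is, the sum of the absolute values of the atoms, satisfies $|\mu\nu|\le|\mu||\nu|$. We write $[y]$ for the unit mass at the multiset $\{y\}$, and $U=\int[y]\,dy$ for the law of one uniform word.

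For a rooted tree $\tau$, let $|\tau|$ be its number of vertices. Let $P_\tau(y)$ be the law of the multiset of all words on $\tau$ when the root word is $y$, and put $P_\tau=\int P_\tau(y)\,dy$. One \emph{batch of decoys} is a multiset with law
\[
D=\prod_{\tau:\,|\tau|\le s_0}P_\tau^N,
\]
where the product is over isomorphism classes. In particular, $U^N$ is a factor of $D$.

Finally, for a tree $H$ with root $o$, define the signed measure
\begin{equation}\label{eq:nu}
\nu_H(x)=\int\bw(x,y_o)\prod_{v\in H\setminus\{o\}}\bw(y_{p_v},y_v)\prod_{v\in H}[y_v]\,dy_v.
\end{equation}
A \emph{leaf} of $H$ is a vertex without children. The \emph{height} of a vertex is the largest distance from it to one of its descendants, and the height of $H$ is that of $o$.

\subsection{A depth-first expansion}

Fix the root word $x_0$. Given $T_n$, the law of $M_n$ is
\[
\int\prod_{v=1}^nw(x_{p_v},x_v)\,[x_v]\,dx_v.
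\]
We split this into a sum by writing $w=1+\bw$ on adaptively chosen edges. Order the vertices depth-first, with each vertex before its descendants and siblings in increasing order. Every term has an associated subtree $F$, initially $\{0\}$. Take the first unexamined vertex $v$ whose parent is in $F$, and split the term in two. In one part the factor of the edge $p_vv$ becomes $1$, and we say that the edge is \emph{cut}. In the other it becomes $\bw$, and $v$ joins $F$. Repeat this in both parts until one of the following happens.
\begin{itemize}
\item The tree $F$ has $\ell_0+1$ leaves, where $0$ never counts as a leaf. The term is then \emph{stopped}. Its \emph{spine} $S$ is the path from $0$ to the vertex $z$ that joined $F$ last.
\item The term is not stopped and no vertex remains to be examined. The term is then \emph{complete}, and its spine is $S=\{0\}$.
\end{itemize}

Vertices are examined in depth-first order, and the number of leaves of $F$ never decreases. So a final term is determined by $F$, and whether a subtree $F\subset T_n$ occurs depends on $F$ alone. The complete terms are those with at most $\ell_0$ leaves. The stopped terms are those in which $F$ has $\ell_0+1$ leaves and $F\setminus\{z\}$ has $\ell_0$, with $z$ the last vertex of $F$ in depth-first order.

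In a complete term every edge leaving $F$ is cut. In a stopped term, an edge $p_vv$ leaving $F$ is cut exactly when $v$ precedes $z$, a condition that depends only on $(F,v,p_v)$. If $p_v\notin S$, then all descendants of $p_v$ precede $z$. Thus \emph{every uncut edge leaving $F$ starts on the spine}.

Now average over $T_n$. The event $F\subset T_n$ has probability $\prod_{v\in F\setminus\{0\}}1/v$ and is independent of the parents of the vertices outside $F$. We obtain
\begin{equation}\label{eq:expansion}
\mathcal L_{x_0}=\sum_F\PP\{F\subset T_n\}\,\sigma_F,
\end{equation}
where
\begin{equation}\label{eq:sigma}
\sigma_F=\int Q_F(x_S)\prod_H\nu_H(x_{p(H)})\prod_{v\in S\setminus\{0\}}\bw(x_{p_v},x_v)\,[x_v]\,dx_v.
\end{equation}
Here $H$ ranges over the components of $F\setminus S$, and $p(H)\in S$ is the parent of the root of $H$. The probability measure $Q_F(x_S)$ is the law of the multiset of words outside $F$ in the following experiment. Every $v\notin F$ chooses its parent as usual. It receives an independent uniform word if the edge $p_vv$ is cut, and a noisy copy of its parent's word otherwise. The words on the spine are $x_S=(x_v)_{v\in S}$.

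The term $\sigma_{\{0\}}=Q_{\{0\}}$ is a probability measure that does not depend on $x_0$. We show that all the other terms together are negligible.

\subsection{Summing the expansion}

The argument rests on two lemmas, proved in Sections~\ref{sec:decoys} and \ref{sec:nu}. The first finds decoys outside $F$, and applies in particular to $Q_F(x_S)$.

\begin{lemma}\label{lem:decoys}
Let $F\subset\{0,\ldots,n\}$ contain $0$ and have at most $\log^2n$ elements. Let every $v\notin F$ choose its parent as in $T_n$. If $p_v\notin F$, give $v$ a noisy copy of its parent's word. If $p_v\in F$, give $v$ an independent word whose law is an arbitrary fixed function of $(v,p_v)$. Let $Q$ be the law of the multiset of these words. Then, for large $n$ and uniformly in these choices, there is a probability measure $Q'$ with
\[
|Q-D^{|F|}Q'|\le\exp(-n^{\eps/8}).
\]
\end{lemma}

The second lemma quantifies the masking.

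\begin{lemma}\label{lem:nu}
For every $\ell\ge1$ there is a constant $C_\ell$ such that, for large $n$, every rooted tree $H$ with $\ell$ leaves and with $t$ vertices of height exactly $L$ satisfies
\[
\max_x\big|D^{|H|}\nu_H(x)\big|\le C_\ell\,k^{2\ell}\,\lambda^{|H|}\,n^{-\lambda t-\delta\ell}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:short}]
A descending path is determined by its vertex set, and for $a>0$,
\begin{equation}\label{eq:paths}
\sum_{A\subset\{1,\ldots,n\}}\prod_{v\in A}\frac av=\prod_{v=1}^n\Big(1+\frac av\Big)\le(en)^a.
\end{equation}
Every $F$ in \eqref{eq:expansion} is built from $\{0\}$ by attaching at most $\ell_0+1$ descending paths in turn. Given their vertex sets, there are at most $|F|^{\ell_0+1}=O(2^{|F|})$ ways to attach them. So \eqref{eq:paths} with $a=8$ gives
\begin{equation}\label{eq:crude}
\sum_F4^{|F|}\,\PP\{F\subset T_n\}\le n^{O(1)}.
\end{equation}
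By \eqref{eq:kernel}, $|\sigma_F|\le2^{|F|}$. The terms with $|F|>\log^2n$ therefore have total norm at most $2^{-\log^2n}n^{O(1)}$.

Suppose that $F\ne\{0\}$ and $|F|\le\log^2n$. Let $\ell$ be the number of leaves of $F$ off the spine, and let $t\le\ell$ be the number of vertices of height $L$ off the spine. Then $1\le\ell\le\ell_0$, and $\ell=\ell_0$ if $F$ is stopped. In \eqref{eq:sigma}, apply Lemma~\ref{lem:decoys} to $Q_F(x_S)$, allot $|H|$ batches of decoys to each component $H$, and apply Lemma~\ref{lem:nu}. This gives
\begin{equation}\label{eq:term}
|\sigma_F|\le(\log n)^{O(1)}\,2^{|S|-1}\lambda^{|F\setminus S|}\,n^{-\lambda t-\delta\ell}+2^{|F|}\exp(-n^{\eps/8}).
\end{equation}
By \eqref{eq:crude}, the last summand contributes at most $n^{O(1)}\exp(-n^{\eps/8})$ in total.

To sum the first summand, build $F$ in three stages. Start with the spine. Next attach $t$ paths ending at the vertices of height $L$ off the spine. These cover all vertices of height at least $L$ off the spine. Finally attach $\ell$ paths ending at the leaves, each of which has at most $L$ vertices. There are at most $\log^2n$ places to attach each path. By \eqref{eq:paths}, the total weight of the choices is at most $(en)^2$ for the spine of a stopped term, and at most $(en)^\lambda$ for each of the $t$ paths. For each short path it is $O(\log^Ln)$. Hence, summing over the $F$ with given $t$ and $\ell$,
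\[
\sum_F\PP\{F\subset T_n\}\,2^{|S|-1}\lambda^{|F\setminus S|}\le(\log n)^{O(1)}\cdot
\begin{cases}
n^{\lambda t}&\text{for complete terms},\\
n^{\lambda t+2}&\text{for stopped terms}.
\end{cases}
\]
The factor $n^{\lambda t}$ cancels against \eqref{eq:term}. There are boundedly many pairs $(t,\ell)$, so the first summand contributes at most $(\log n)^{O(1)}(n^{-\delta}+n^{2-\delta\ell_0})$. Since $\delta\ell_0\ge3$, we conclude that
\begin{equation}\label{eq:forget}
\max_x|\mathcal L_x-Q_{\{0\}}|\le n^{-\delta/2}
\end{equation}
for large $n$. This proves the first assertion.

By \eqref{eq:forget} and Lemma~\ref{lem:decoys} with $F=\{0\}$, we may replace $M_n$, at a cost of $O(n^{-\delta/2})$ in total variation, by the union of $N$ independent uniform words and a further multiset, all independent of each other and of $X_0$. In this model, tell the observer which $N+1$ positions hold the root and these $N$ words. The words in these positions are independent and identically distributed. So, given everything observed, the root is equally likely to be in any of them. The best probability of error for $B_0$ is then $1/2$ minus half the expected absolute value of an average of $N+1$ fair signs. Therefore
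\[
R(n,k,q)\ge\frac12-\frac1{2\sqrt{N+1}}-O(n^{-\delta/2}).
\]
Likewise, a set of at most $n^{1-\beta}$ positions contains the root with probability at most $n^{1-\beta}/N+O(n^{-\delta/2})$. This tends to zero if we choose $\gamma<\beta/2$.
\end{proof}

\subsection{Finding the decoys}\label{sec:decoys}

\begin{proof}[Proof of Lemma \ref{lem:decoys}]
Divide the vertices outside $F$ into blocks $V_0,V_1,V_2$, according to whether their labels lie in $[0,n/4]$, $(n/4,n/2]$, or $(n/2,n]$. For $i=1,2$, an \emph{$i$-twig} is a component of the forest induced on $V_i$ whose root has its parent in an earlier block.

For a fixed rooted tree $\tau$, the expected number of $i$-twigs of shape $\tau$ is $\Omega(n)$. Indeed, there are $\Omega(n^{|\tau|})$ subsets of $V_i$ of size $|\tau|$, and each forms such a twig with probability at least
\[
\frac15\,n^{-(|\tau|-1)}\Big(1-\frac{4|\tau|}n\Big)^n.
\]
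Changing one parent changes the number of these twigs by at most $2$. By the bounded differences inequality, with probability $1-e^{-\Omega(n)}$ there are $\Omega(n)$ $1$-twigs that are descending paths with $d$ vertices, and $\Omega(n)$ $2$-twigs of every shape with at most $s_0$ vertices.

Condition on the parents of the vertices in $V_0\cup V_1$ and on the words in $V_0$. The words $X_v$ at the lower ends of the paths just found are independent, and have densities at least $n^{-\gamma}$ by \eqref{eq:flat}. Put $a=n^{1-\eps/4}$. By \eqref{eq:renyi}, for every word $y$,
\[
\int\min(w(x,y),a)\,dx\ge1-a^{1-\rho}\int w(x,y)^\rho\,dx\ge\frac12.
\]
So the variables $\min(w(X_v,y),a)$ at the lower ends are independent, lie in $[0,a]$, and have means at least $n^{-\gamma}/2$. Apply Chernoff's bound and a union bound over the $2^k\le n^{O(1)}$ words $y$. For some constant $c_1\in(0,1)$, with probability $1-\exp(-\Omega(n^{\eps/4-\gamma}))$,
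\begin{equation}\label{eq:cover}
f(y):=\frac1{|V_0\cup V_1|}\sum_{v\in V_0\cup V_1}w(X_v,y)\ge c_1n^{-\gamma}\quad\text{for all }y.
\end{equation}

Now condition on all words in $V_0\cup V_1$, on the set of vertices of $V_2$ that have their parent in $V_0\cup V_1$, and on the parents of the other vertices of $V_2$. This determines the $2$-twigs. The parents of their roots remain independent and uniform on $V_0\cup V_1$, so their root words are independent with density $f$. On the event \eqref{eq:cover}, we may generate each root word by tossing a coin with success probability $c_1n^{-\gamma}$. On success the word is uniform, and otherwise its density is proportional to $f-c_1n^{-\gamma}$.

With probability $1-\exp(-\Omega(n^{1-\gamma}))$, at least $N\log^2n$ twigs of each shape with at most $s_0$ vertices are successful. Condition on the coins too, and select the first $N|F|$ successful twigs of each such shape. The multiset of their words has conditional law $D^{|F|}$ and is conditionally independent of all the other words.

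Averaging gives $Q=(1-\zeta)D^{|F|}Q'+\zeta Q''$, where $Q'$ and $Q''$ are probability measures and $\zeta\le\exp(-\Omega(n^{\eps/4-\gamma}))$ is the total probability of failure. Since $\gamma<\eps/8$, the lemma follows.
\end{proof}

\subsection{The study of $\nu_H$}\label{sec:nu}

It remains to prove Lemma~\ref{lem:nu}. We do so recursively, with a norm that is stronger than total variation.

Let $\mu$ assign a signed measure $\mu(x)$ to every word $x$. A \emph{representation} of $\mu$ is a pair $(m,Z)$, consisting of a random real function $m$ on words and a random multiset $Z$, such that $\mu(x)(A)=\E[m(x)\mathbf 1_{\{Z\in A\}}]$ for all words $x$ and all sets $A$ of multisets. Its \emph{cost} is $\max_x(\E|m(x)|^\rho)^{1/\rho}$. Let $\|\mu\|$ be the infimum of the costs of all representations. A probability measure that does not depend on $x$ has norm one. With products taken pointwise in $x$, we have
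\begin{equation}\label{eq:norm}
\max_x|\mu(x)|\le\|\mu\|,\qquad
\|\mu\nu\|\le\|\mu\|\,\|\nu\|,\qquad
\|\mu+\nu\|\le\|\mu\|+\|\nu\|.
\end{equation}
The first inequality is Jensen's. For the second, take independent representations, multiply the functions, and unite the multisets. For the third, take representations with costs at most $a>0$ and $b>0$. With probability $a/(a+b)$ use the first, multiplying its function by $(a+b)/a$. Otherwise use the second, multiplying its function by $(a+b)/b$. The cost is at most $a+b$.

Define two linear operators by
\[
(\oV\mu)(x)=D\int\bw(x,y)\,[y]\,\mu(y)\,dy,
\qquad
(\oA\mu)(x)=DU\int\bw(x,y)\,\mu(y)\,dy.
\]
The operator $\oV$ adds one vertex and one batch of decoys. The operator $\oA$ does the same, but displays an independent uniform word in place of the word of the new vertex. Put $\mu_H=D^{|H|}\nu_H$. If $H_1,\ldots,H_r$ are the subtrees rooted at the children of the root of $H$, then \eqref{eq:nu} gives
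\begin{equation}\label{eq:recursion}
\mu_H=\oV(\mu_{H_1}\cdots\mu_{H_r}).
\end{equation}
The empty product is the unit mass $\mathbf e$ at the empty multiset. By \eqref{eq:kernel} and Minkowski's inequality, the operator norms satisfy
\begin{equation}\label{eq:A}
\|\oA^j\|\le\min(2,k|\theta|^j)\quad\text{for all }j\ge0.
\end{equation}

The next lemma is the soft covering step. It says that the decoys hide a single word.

\begin{lemma}\label{lem:hide}
For large $n$, $\|\oV-\oA\|\le n^{-\kappa}$. Consequently,
\[
\|\oV\|\le3,\qquad\|\oV\mathbf e\|\le n^{-\kappa},\qquad\|\oV^j\|\le k\lambda^j\quad\text{for all }j\ge0.
\]
\end{lemma}

\begin{proof}
Write $D=U^{N-1}D'$ with $D'$ a probability measure. Let $(m,Z)$ represent $\mu$ at cost $a$. Independently, let $Y_1,\ldots,Y_N$ be independent uniform words and let $Z'$ have law $D'$. Put
\[
\xi_i(x)=\bw(x,Y_i)m(Y_i)-\int\bw(x,y)m(y)\,dy.
\]
By symmetry of the $Y_i$, the function $N^{-1}\sum_i\xi_i$ and the multiset $Z\cup Z'\cup\{Y_1,\ldots,Y_N\}$ form a representation of $(\oV-\oA)\mu$.

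Given $m$, the variables $\xi_i(x)$ are independent and centered. For such variables and $1\le\rho\le2$, the von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_i\xi_i|^\rho\le2\sum_i\E|\xi_i|^\rho$. By \eqref{eq:renyi},
\[
(\E|\xi_i(x)|^\rho)^{1/\rho}\le2a\Big(\int|\bw(x,y)|^\rho\,dy\Big)^{1/\rho}\le4a\,n^{(1-1/\rho)(1-\eps/2)}.
\]
Our representation thus has cost at most $8a(n^{1-\eps/2}/N)^{1-1/\rho}$. Since $N\ge n^{1-\eps/4}$, this is at most $8an^{-2\kappa}\le an^{-\kappa}$.

The first two consequences follow from \eqref{eq:A} and from $\oA\mathbf e=0$. For the third, expand $\oV^j=(\oA+(\oV-\oA))^j$. A product with $i$ factors $\oV-\oA$ contains $i+1$ powers of $\oA$, possibly trivial, whose exponents sum to $j-i$. By \eqref{eq:A} its norm is at most $k^{i+1}|\theta|^{j-i}n^{-\kappa i}$. Summing gives $\|\oV^j\|\le k(|\theta|+kn^{-\kappa})^j\le k\lambda^j$.
\end{proof}

A gain of $n^{-\kappa}$ at a leaf is too small to pay for the choice of a long path leading to it, which costs $n^\lambda$ in \eqref{eq:paths}. The decoy trees provide a gain close to $n^{-1/2}$. This is where we use $|\theta|<1/2$.

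\begin{lemma}\label{lem:terminal}
For each fixed $\ell$, every tree $H$ of height $L$ with $\ell$ leaves satisfies $\|\mu_H\|=O(n^{-\lambda-\delta\ell})$.
\end{lemma}

\begin{proof}
Note that $|H|\le\ell(L+1)$. Suppose first that $\ell\ge J$. By \eqref{eq:recursion} and Lemma~\ref{lem:hide}, $\|\mu_H\|\le3^{|H|}n^{-\kappa\ell}$. This suffices, because $\kappa\ell/2\ge1/2>\lambda$ and $\kappa/2\ge\delta$.

Suppose now that $\ell<J$, so that $|H|\le s_0$. We claim that every rooted tree $K$ with $|K|\le s_0$ satisfies
\begin{equation}\label{eq:gadget}
\|\oA^d\mu_K\|=O(n^\gamma N^{-1/2}).
\end{equation}
By \eqref{eq:kernel}, applying $\oA^d$ to $\mu_K$ multiplies it by $(DU)^d$ and replaces the factor $\bw(x,y_o)$ in \eqref{eq:nu} by $\bw_{d+1}(x,y_o)$. Write $\bw=w-1$ on each edge of $K$ and expand. This gives $2^{|K|-1}$ terms of the form
\[
\pm\,Q\,P_\tau^{N-1}\int\bw_{d+1}(x,y)P_\tau(y)\,dy.
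\]
Here $\tau$ is the component of the root among the edges that carry $w$. The factor $P_\tau^{N-1}$ is taken from $D$, and $Q$ is a probability measure that does not depend on $x$.

Take $N$ independent broadcasts on $\tau$, with uniform root words $Y_1,\ldots,Y_N$, and let $Z$ be the multiset of all their words. Together with $m(x)=N^{-1}\sum_i\bw_{d+1}(x,Y_i)$, it represents the displayed term without the factor $\pm Q$. The summands are independent, centered, and bounded by $n^\gamma$, by \eqref{eq:flat}. Since $\rho\le2$, the cost is at most $n^\gamma N^{-1/2}$. This proves \eqref{eq:gadget}.

A longest descending path in $H$ has $L=J(Jd+1)$ vertices that are not leaves. Fewer than $J$ of them have two or more children. Hence the path contains $Jd$ consecutive vertices with exactly one child each. Let $H'$ be the subtree rooted at the child of the lowest of them. By \eqref{eq:recursion},
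\[
\|\mu_H\|\le3^{|H|}\,\|\oV^{Jd}\mu_{H'}\|.
\]
Put $\oW=\oV^d-\oA^d$. By telescoping and Lemma~\ref{lem:hide}, $\|\oW\|\le d3^{d-1}n^{-\kappa}$. Expanding $(\oA^d+\oW)^J$ according to the first factor $\oA^d$ from the left, we get
\[
\oV^{Jd}\mu_{H'}=\oW^J\mu_{H'}+\sum_{i=0}^{J-1}\oW^i\,\oA^d\,\oV^{(J-1-i)d}\mu_{H'}.
\]
The first term has norm $O(n^{-\kappa J})=O(1/n)$. In each of the others, $\oV^{(J-1-i)d}\mu_{H'}$ equals $\mu_K$ for a subtree $K$ of $H$, so \eqref{eq:gadget} applies. Therefore $\|\mu_H\|=O(n^{-1/2+2\gamma})$. This is $O(n^{-\lambda-\delta\ell})$, because $\lambda+3\gamma\le1/2$ and $\delta\ell\le\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nu}]
The $t$ subtrees rooted at vertices of height $L$ are disjoint. Call them, and the leaves that lie outside them, the \emph{terminal pieces} of $H$. By Lemmas~\ref{lem:terminal} and \ref{lem:hide}, and since $\delta\le\kappa$, the product of the norms $\|\mu_K\|$ over all terminal pieces $K$ is $O(n^{-\lambda t-\delta\ell})$. The pieces contain at most $\ell(L+1)$ vertices in total.

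Partition the remaining vertices into maximal descending paths in which every vertex except possibly the lowest has exactly one child in $H$. The lowest vertex of such a path either has several children or is the parent of a terminal piece. So there are at most $2\ell$ paths. In the recursion \eqref{eq:recursion}, a path with $j$ vertices acts as $\oV^j$, which has norm at most $k\lambda^j$. By \eqref{eq:norm},
\[
\max_x|\mu_H(x)|\le\|\mu_H\|\le k^{2\ell}\,\lambda^{|H|-\ell(L+1)}\cdot O(n^{-\lambda t-\delta\ell}),
\]
where the implied constant depends on $H$ only through $\ell$. This is the required bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ADLV} L.~Addario-Berry, L.~Devroye, G.~Lugosi, and V.~Velona. Broadcasting on random recursive trees. \emph{Ann. Appl. Probab.} 32 (2022), 497--528.

\bibitem{AHS} E.~Althaus, L.~Hartung, and R.~Steiner. A random walk approach to broadcasting on random recursive trees. arXiv:2405.04385, 2024.

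\bibitem{vBE} B.~von Bahr and C.-G.~Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36 (1965), 299--303.

\bibitem{BBCKL} C.~Borgs, M.~Brautbar, J.~Chayes, S.~Khanna, and B.~Lucier. The power of local information in social networks. \emph{Proc. WINE}, 2012.

\bibitem{BDL} S.~Bubeck, L.~Devroye, and G.~Lugosi. Finding Adam in random growing trees. \emph{Random Structures Algorithms} 50 (2017), 158--172.

\bibitem{CX} H.~Crane and M.~Xu. Inference on the history of a randomly growing tree. arXiv:2005.08794, 2020.

\bibitem{CMK} D.~Cullina, P.~Mittal, and N.~Kiyavash. Fundamental limits of database alignment. \emph{Proc. IEEE ISIT}, 2018.

\bibitem{DCK} O.~E.~Dai, D.~Cullina, and N.~Kiyavash. Database alignment with Gaussian features. \emph{Proc. AISTATS}, 2019.

\bibitem{DMR} C.~Daskalakis, E.~Mossel, and S.~Roch. Evolutionary trees and the Ising model on the Bethe lattice: a proof of Steel's conjecture. \emph{Probab. Theory Related Fields} 149 (2011), 149--189.

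\bibitem{DHW} C.~Desmarais, C.~Holmgren, and S.~Wagner. Broadcasting induced colourings of random recursive trees and preferential attachment trees. arXiv:2110.15050, 2021.

\bibitem{Dev} L.~Devroye. Applications of the theory of records in the study of random trees. \emph{Acta Inform.} 26 (1988), 123--130.

\bibitem{DL} L.~Devroye and J.~Lu. The strong convergence of maximal degrees in uniform random recursive trees and dags. \emph{Random Structures Algorithms} 7 (1995), 1--14.

\bibitem{DLM} L.~Devroye, G.~Lugosi, and N.~Maitra. Finding Adam in noisy trees. arXiv:2607.18201, 2026.

\bibitem{EKPS} W.~Evans, C.~Kenyon, Y.~Peres, and L.~J.~Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10 (2000), 410--433.

\bibitem{HV} T.~S.~Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory} 39 (1993), 752--772.

\bibitem{KSW} T.~Kardas, V.~Shneer, and V.~Wachtel. Broadcasting on random trees: martingale methods and error bounds. arXiv:2606.22960, 2026.

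\bibitem{Mas} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18 (1990), 1269--1283.

\bibitem{MST} L.~Massouli\'e, L.~Stephan, and D.~Towsley. Planting trees in graphs, and finding them back. \emph{Proc. COLT}, 2019.

\bibitem{Mos} E.~Mossel. Phase transitions in phylogeny. \emph{Trans. Amer. Math. Soc.} 356 (2004), 2379--2404.

\bibitem{MP} E.~Mossel and Y.~Peres. Information flow on trees. \emph{Ann. Appl. Probab.} 13 (2003), 817--844.

\bibitem{MS} E.~Mossel and M.~Steel. Majority rule has transition ratio 4 on Yule trees under a 2-state symmetric model. \emph{J. Theoret. Biol.} 360 (2014), 315--318.

\bibitem{SZ} D.~Shah and T.~Zaman. Rumors in a network: who's the culprit? \emph{IEEE Trans. Inform. Theory} 57 (2011), 5163--5181.

\bibitem{Sib} R.~Sibson. Information radius. \emph{Z. Wahrsch. Verw. Gebiete} 14 (1969), 149--160.

\bibitem{Wyn} A.~D.~Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21 (1975), 163--179.

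\end{thebibliography}

\end{document}
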